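# Newton's method for Lipschitz Nemyckii operators: rates of convergence without pointwise semi-smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of Newton's method for equations with a Nemyckii operator requires the generating function $f$ to be semi-smooth along the solution $x_*$. We show that for Lipschitz functions $f:\mathbb R^m\to\mathbb R^n$ this is needed only where $Dx_*$ is not onto, provided that the smoothing property of the linearized equation is strengthened to include first derivatives. If $x_*\in W^{2,\infty}$ and $Dx_*$ is uniformly onto, the unmodified method then converges locally quadratically, even if $f$ is nowhere semi-smooth. If $Dx_*$ degenerates on small sets, we obtain explicit rates.

As an application we consider the control of the Poisson equation on a smooth domain of dimension $d\le3$, with a quadratic plus an arbitrary convex control cost. The local order of convergence exceeds one for every desired state that is analytic up to the boundary and has a non-constant Laplacian. For $d=2,3$ and an open dense set of desired states, convergence is quadratic up to a logarithm.

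**AMS MSC 2020:** 49M15, 47H30, 65J15

**Keywords:** Nemyckii operators, Newton methods in function space, order of convergence, optimal control

## 1 Introduction

Semilinear partial differential equations and optimality systems in optimal control typically consist of a linear operator and a pointwise nonlinearity $f$. Often $f$ is Lipschitz continuous but not differentiable. Newton's method can still be formulated, but Lipschitz continuity alone does not make it converge, even for one scalar equation (cf. [10]).

The established remedy is to assume that $f$ is semi-smooth. Its function space theory goes back to Hintermüller, Ito and Kunisch [8] and to Ulbrich [14]. Our point of departure is the version of Schiela [13], in which the inverse linearizations are uniformly bounded from $L_q$ to $L_p$ with $q<p$. Under a growth condition, [13, Theorem 3.2] gives superlinear convergence if $f$ is semi-smooth at $x_*(t)$ for almost every $t$. If the sets of high nonlinearity have measure $O(\varepsilon^\gamma)$, then [13, Theorems 3.6 and 3.7] give rates up to

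$$\beta=\frac{1+\gamma q^{-1}}{1+\gamma p^{-1}}.\tag{1}$$

For $f=\max(\cdot,0)$ the hypothesis is the strict complementarity type condition

$$|\{0<|x_*|<\varepsilon\}|\le C\varepsilon^\gamma,\tag{2}$$

a variant of which is also used in [9]. Later work has enlarged the class of Newton differentiable mappings [2, 5] and has provided globalizations [1, 15]. To our knowledge, the available rates for Lipschitz Nemyckii operators all start from a pointwise bound of higher order on the remainder.

In this note we show that no such bound is needed where $Dx_*$ is onto. If $Dx_*$ is uniformly onto, we obtain quadratic convergence for *every* Lipschitz function $f$ (Theorem 3.1). More generally, we obtain the rate $\min\{\beta,2\}$, with a logarithmic factor if $\beta=2$, from a measure condition on the sets where $Dx_*$ is almost singular (Theorem 3.4). For the max-function, (2) has to be required only on the set $\{|\nabla x_*|^2<\varepsilon\}$. In an optimal control example we deduce our condition from assumptions on the data alone.

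The reason is that the Newton remainder $R(h)$ can be much smaller as a distribution than as an element of $L_q$. For scalar $f$ the chain rule gives

$$R(h)\nabla x_*=\nabla Q-f'(x_*+h)\,h\nabla h,\qquad Q=\int_0^1\big(f(x_*+h)-f(x_*+\tau h)\big)h\,d\tau .$$

Both $Q$ and the last term are quadratically small, whatever $f'$ looks like.

The integration by parts that exploits this is the one of the principle of non-stationary phase. That averaging along a function regularizes a rough nonlinearity is also the theme of [4]. The closest work on Newton's method is that of D. and G. Wachsmuth [16]. They differentiate the signum function as a mapping into a dual Sobolev space, at functions with a regular zero level, and deduce superlinear convergence for bang-bang control.

Our results have a price. The smoothing property has to involve first derivatives, and the rates require $x_*\in W^{2,\infty}$. Unlike [13], we take $f$ Lipschitz, independent of $t$, and finite dimensional, and the rank condition can hold only if $x_*$ has at most as many components as variables. All results are local and concern the iteration in function space.

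Section 2 contains the estimates for the remainder. In Section 3 we apply them to Newton's method. We derive rates in Section 3.1, test their sharpness in Section 3.2, and treat the optimal control problem in Section 3.3.

## 2 Nemyckii Operators and Remainder Terms in Weak Norms

Let $\Omega\subset\mathbb R^d$ be a bounded domain. We write $|\cdot|$ for the Euclidean norm, the operator norm and the Lebesgue measure, and $q'$ for the exponent conjugate to $q$.

Let $f:\mathbb R^m\to\mathbb R^n$ be Lipschitz with constant $L$. We fix a Borel function $f':\mathbb R^m\to\mathbb R^{n\times m}$ with $|f'|\le L$ and a Borel null set $N$, such that outside $N$ the function $f$ is differentiable with derivative $f'$. Such a choice exists by Rademacher's theorem, and any choice is allowed.

For a given $x_*\in W^{1,1}(\Omega,\mathbb R^m)$ define

$$r(\xi,t):=f'(x_*(t)+\xi)\xi-\big(f(x_*(t)+\xi)-f(x_*(t))\big),\qquad \psi(\xi,t):=\frac{|r(\xi,t)|}{|\xi|},\tag{3}$$

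with $\psi(0,t):=0$. Then $\psi\le2L$. The corresponding Nemyckii operators are denoted by $R$ and $\Psi$. Semi-smoothness at $x_*(t)$ means here that $\psi(\cdot,t)$ is continuous at $0$. Finally, let

$$\sigma(t):=\min_{|\xi|=1}|Dx_*(t)^T\xi|,\qquad \Omega_0:=\{\sigma=0\}.$$

Thus $\Omega_0$ is the *critical set*, on which $Dx_*$ is not onto. For $m=1$ we have $\sigma=|\nabla x_*|$.

We use the following properties of a function $v\in W^{1,1}$ (cf. [6, Chapters 4 and 6]).

- **(F1)** Almost everywhere, $Dv$ is the approximate differential of $v$. It vanishes a.e. on each level set of $v$.
- **(F2)** Up to a null set, the domain is a countable union of Borel sets, on each of which $v$ and $Dv$ agree with a $C^1$-function and its derivative.
- **(F3)** If $v\in W^{1,1}(\mathbb R^d)$ and $c>0$, then $v$ is Lipschitz with constant $c$ on the complement of a set of measure at most $C\|Dv\|_{L_1}/c$.

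Our first lemma says that off the critical set every Borel function generates a continuous Nemyckii operator. For $m=1$ it is essentially the continuity theorem of Marcus and Mizel [11].

**Lemma 2.1 (Continuity off the Critical Set).** *For almost all $t\in\Omega\setminus\Omega_0$ we have $x_*(t)\notin N$. If $g:\mathbb R^m\to\mathbb R$ is a Borel function and $h_k\to0$ in $W^{1,1}$, then $g(x_*+h_k)\to g(x_*)$ in measure on $\Omega\setminus\Omega_0$.*

*Proof.* Near a point where its derivative has an invertible $m\times m$ minor, a $C^1$-function is bi-Lipschitz in the corresponding $m$ variables, uniformly in the others. Hence, by (F2), $\Omega\setminus\Omega_0$ is covered up to a null set by countably many Borel sets $A\Subset\Omega$ with the following property. There are $c>0$ and a splitting of the coordinates $t=(t',t'')$, $t'\in\mathbb R^m$, such that

$$|x_*(t_1',t'')-x_*(t_2',t'')|\ge2c\,|t_1'-t_2'|\qquad\text{for }(t_1',t''),(t_2',t'')\in A.\tag{4}$$

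It suffices to argue on one such set.

Let $x_k:=x_*+h_k$. We apply (F3) to $h_k$, multiplied by a fixed cut-off function that equals one on $A$. This gives sets $A_k\subset A$ with $|A\setminus A_k|\to0$, on which $x_k$ satisfies (4) with $c$ in place of $2c$. On each slice of $A_k$ with fixed $t''$, the function $x_k$ thus has an inverse with Lipschitz constant $1/c$. By Fubini's theorem, for every Borel set $O\subset\mathbb R^m$,

$$|A_k\cap x_k^{-1}(O)|\le C_A|O|,\qquad |A\cap x_*^{-1}(O)|\le C_A|O|.\tag{5}$$

The choice $O=N$ proves the first assertion.

Given $\eta>0$, Lusin's theorem provides a continuous $\tilde g$ that equals $g$ outside a Borel set $O$ with $|O|<\eta$. Since $\tilde g(x_k)\to\tilde g(x_*)$ in measure, (5) yields for each $\delta>0$

$$\limsup_{k\to\infty}|\{t\in A:|g(x_k)-g(x_*)|>\delta\}|\le2C_A\eta .$$

As $\eta$ is arbitrary, the second assertion follows. □

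Below, $\omega$ denotes a function with $\omega(\tau)\to0$ as $\tau\to0$.

**Lemma 2.2.** *Let $1\le q<p\le\infty$, and let $\psi(\cdot,t)$ be continuous at $0$ for almost all $t\in\Omega_0$. Then for $h\in L_p\cap W^{1,1}$*

$$\|R(h)\|_{L_q}\le\omega(\|h\|_{W^{1,1}})\,\|h\|_{L_p}.$$

*Proof.* As in [13], the Hölder inequality reduces the claim to showing that $\Psi(h_k)\to0$ in every $L_s$, $s<\infty$, whenever $h_k\to0$ in $W^{1,1}$. By Lemma 2.1, every subsequence has a further subsequence along which $h_k\to0$ a.e. in $\Omega$ and $f'(x_*+h_k)\to f'(x_*)$ a.e. in $\Omega\setminus\Omega_0$. Then $\Psi(h_k)\to0$ a.e. in $\Omega_0$ by assumption. In $\Omega\setminus\Omega_0$ we have $x_*\notin N$ a.e., so that, where $h_k\neq0$,

$$\Psi(h_k)\le|f'(x_*+h_k)-f'(x_*)|+\frac{|f(x_*+h_k)-f(x_*)-f'(x_*)h_k|}{|h_k|}\to0\quad\text{a.e.}$$

Since $\Psi(h_k)\le2L$, dominated convergence applies. □

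This argument gives no rate. Rates come from the next lemma, on which the rest of the paper depends. It uses a matrix field $B$ with

$$B\in W^{1,\infty}(\Omega,\mathbb R^{d\times m}),\qquad Dx_*\,B=\theta I,\qquad \theta:\Omega\to[0,1].\tag{6}$$

**Lemma 2.3 (Cancellation).** *Let $x_*,h\in H^1(\Omega,\mathbb R^m)$, and let (6) hold. Then for all $\phi\in C_c^\infty(\Omega,\mathbb R^n)$*

$$\Big|\int_\Omega\theta R(h)\cdot\phi\,dt\Big|\le CL\int_\Omega|B||h|^2|D\phi|+\big(|B||h||Dh|+|DB||h|^2\big)|\phi|\,dt,\tag{7}$$

*where $C$ depends only on $d,m,n$.*

*Proof.* For $\tau\in[0,1]$ put $v_\tau:=x_*+\tau h$ and $N_\tau:=\{t:v_\tau(t)\in N\}$, and let $w:=|Dh||B|$. By Lemma 2.1, applied to $v_\tau$ in place of $x_*$, the matrix $Dv_\tau$ has rank less than $m$ a.e. in $N_\tau$. There $Dv_\tau B=\theta I+\tau Dh\,B$ is singular, which forces

$$\theta\le w\qquad\text{a.e. in }N_\tau.\tag{8}$$

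The function $f(v_\tau)$ belongs to $H^1$. By (F1), at almost every point $|D[f(v_\tau)]\zeta|\le L|Dv_\tau\zeta|$ for all $\zeta\in\mathbb R^d$, and $D[f(v_\tau)]=f'(v_\tau)Dv_\tau$ a.e. outside $N_\tau$. Consequently,

$$\big|D[f(v_\tau)]B-\theta f'(v_\tau)\big|\le3Lw\qquad\text{a.e. in }\Omega.\tag{9}$$

Indeed, outside $N_\tau$ the left hand side equals $\tau|f'(v_\tau)Dh\,B|$. In $N_\tau$ it is at most $L(\theta+w)+L\theta$, and (8) applies.

For fixed $t$, the function $\tau\mapsto f(v_\tau(t))$ is Lipschitz with constant $L|h(t)|$. Its derivative is $f'(v_\tau(t))h(t)$ whenever $t\notin N_\tau$. Therefore

$$\Big|R(h)-\int_0^1\big(f'(v_1)-f'(v_\tau)\big)h\,d\tau\Big|\le2L|h|\int_0^1\mathbf 1_{N_\tau}\,d\tau .$$

We test with $\theta\phi$ and use Fubini's theorem, (8) and (9). With $P_\tau:=f(v_1)-f(v_\tau)$ this gives

$$\Big|\int_\Omega\theta R(h)\cdot\phi\,dt\Big|\le\sup_{\tau\in[0,1]}\Big|\int_\Omega(DP_\tau\,Bh)\cdot\phi\,dt\Big|+8L\int_\Omega w|h||\phi|\,dt .$$

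Since $P_\tau$ and $Bh$ are in $H^1$, we may integrate by parts:

$$\int_\Omega(DP_\tau\,Bh)\cdot\phi\,dt=-\int_\Omega P_\tau\cdot\big(D\phi\,Bh+\phi\operatorname{div}(Bh)\big)\,dt .$$

Now (7) follows from $|P_\tau|\le L|h|$ and $|\operatorname{div}(Bh)|\le C(|B||Dh|+|DB||h|)$. □

To express (7) in norms, let

$$1\le q<\infty,\qquad 2q<p\le\infty,\qquad \frac1s:=\frac1q-\frac2p,\qquad\frac1{\tilde q}:=\frac1{2q}+\frac1p,\tag{10}$$

and define

$$\|h\|_V:=\|h\|_{L_p}+\|Dh\|_{L_{2q}},\qquad \|v\|_*:=\sup\Big\{\int_\Omega v\cdot\phi\,dt:\ \phi\in C_c^\infty,\ \|\phi\|_{L_{q'}}+\|D\phi\|_{L_{\tilde q'}}\le1\Big\}.$$

Clearly $\|v\|_*\le\|v\|_{L_q}$. In the main case $p=\infty$, $q=1$, we have $V=L_\infty\cap H^1$, and $\|\cdot\|_*$ is a norm of the type $L_1+H^{-1}$.

**Lemma 2.4.** *Let $x_*\in H^1$ and $h\in V$, and let (6) and (10) hold. Then*

$$\|R(h)\|_*\le\|(1-\theta)R(h)\|_{L_q}+CL\big(\|B\|_{L_{2s}}+\|DB\|_{L_s}\big)\|h\|_V^2.\tag{11}$$

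*Proof.* Apply the Hölder inequality to the three terms in (7), using

$$\frac1{2s}+\frac2p=\frac1{\tilde q},\qquad\frac1{2s}+\frac1p+\frac1{2q}=\frac1q,\qquad\frac1s+\frac2p=\frac1q.\qquad\square$$

We will choose $B=\theta A^+$, where $A:=Dx_*$ and $A^+:=A^T(AA^T)^{-1}$ on $\{\sigma>0\}$. Differentiation gives

$$\partial_iA^+=-A^+(\partial_iA)A^++(I-A^+A)(\partial_iA)^T(AA^T)^{-1}.$$

Here $I-A^+A$ is an orthogonal projection. So for $x_*\in W^{2,\infty}$ we have $\sigma\in W^{1,\infty}$ and

$$|A^+|=\sigma^{-1},\qquad|DA^+|\le C\sigma^{-2}\qquad\text{a.e. in }\{\sigma>0\}.\tag{12}$$

## 3 Newton Methods without Semi-Smoothness

Let $1\le q<p\le\infty$, let $X$ be a subspace of $L_p\cap W^{1,1}(\Omega,\mathbb R^m)$, and let $Z$ be a linear space. We study the equation

$$G(x):=\mathcal Dx+Ef(x)-\ell=0,\tag{13}$$

where $\mathcal D:X\to Z$ and $E:L_q(\Omega,\mathbb R^n)\to Z$ are linear and $\ell\in Z$. For a boundary value problem, $\mathcal D$ consists of the differential operator and the boundary conditions, and $E$ is an embedding. As in [13], we assume that a solution $x_*\in X$ exists.

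Put $G'(x)h:=\mathcal Dh+E(f'(x)h)$ and $T(x):=G'(x)^{-1}E$. The Newton step $x_+:=x-G'(x)^{-1}G(x)$ satisfies

$$x_+-x_*=G'(x)^{-1}\big(G'(x)(x-x_*)-G(x)+G(x_*)\big)=T(x)R(x-x_*).\tag{14}$$

We consider two *smoothing properties*:

$$\|T(x)v\|_{L_p}+\|D(T(x)v)\|_{L_1}\le C\|v\|_{L_q},\tag{15}$$

$$\|T(x)v\|_V\le C\|v\|_*.\tag{16}$$

Each is understood as follows: for all $x\in X$ near $x_*$ in the norm on the left, $G'(x):X\to Z$ is bijective, and the estimate holds for all $v\in L_q$ with a uniform constant. Property (16) includes (10) and $X\subset V$.

**Theorem 3.1 (Convergence of Newton's Method).** *Let $f:\mathbb R^m\to\mathbb R^n$ be Lipschitz, and let $x_*$ solve (13).*

*(i) Suppose that (15) holds and that $\psi(\cdot,t)$ is continuous at $0$ for almost all $t$ in the critical set $\Omega_0$. Then Newton's method converges locally superlinearly to $x_*$ in $L_p\cap W^{1,1}$.*

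*(ii) Suppose that (16) holds, $x_*\in W^{2,\infty}$, and $\inf_\Omega\sigma>0$. Then Newton's method converges locally quadratically to $x_*$ in $V$.*

*Proof.* Assertion (i) follows from (14), (15) and Lemma 2.2. For (ii) take $\theta=1$ and $B=A^+$, which satisfy (6) by (12). Then (14), (16) and (11) give $\|x_+-x_*\|_V\le C\|x-x_*\|_V^2$. In both cases the error is at least halved on a small ball around $x_*$, so the iterates remain in that ball and converge. □

*Remark 3.2.* Let $M\subset\mathbb R$ be a Borel set with $0<|M\cap I|<|I|$ for every bounded open interval $I$, and let $f'=\mathbf 1_M$. The difference quotients of $f$ are continuous in $\xi\ne0$, while $f'$ takes the values $0$ and $1$ in every interval. Hence $\limsup_{\xi\to0}\psi(\xi,t)\ge1/2$ for every $t$. The pointwise hypothesis of [13, Theorem 3.2(i)] fails everywhere, but this $f$ is admissible in Theorem 3.1(ii).

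The weak norm is indispensable for (ii), even if $f\in C^1$. Take $x_*(t)=t$ on $(0,2\pi)$ and $f'(a)=\sum_{k\ge1}k^{-2}\cos(2^ka)$. For the constant $h=2\pi2^{-k}$ we find

$$\|R(h)\|_{L_1}\ge\int_0^{2\pi}R(h)\cos(2^kt)\,dt=\pi h/k^2 .$$

So $\|R(h)\|_{L_q}=O(\|h\|_V^\alpha)$ is false for every $\alpha>1$.

### 3.1 Small Sets of Degeneracy

Solutions usually have critical points, for instance under homogeneous Dirichlet conditions. We therefore let $\sigma$ degenerate. The following notion allows us to use, at each point, either the size of $Dx_*$ or the smoothness of $f$.

**Definition 3.3.** A function $0\le\nu\in W^{1,\infty}(\Omega)$ is a *gauge* if there is a constant $K$ such that for almost all $t$ and all $\xi$

$$|r(\xi,t)|\le K\nu(t)^{-2}|\xi|^2\quad\text{if }\nu(t)>\sigma(t),\qquad\qquad|r(\xi,t)|\le K|\xi|^2\quad\text{if }\nu(t)=0.$$

Nothing is required of $f$ where $0<\nu\le\sigma$.

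**Theorem 3.4 (Rates of Convergence).** *Let $f$ be Lipschitz, let $x_*\in W^{2,\infty}$ solve (13), and let (16) hold. Suppose that for some gauge $\nu$ and some $\gamma>0$*

$$|\{0<\nu^2<\varepsilon\}|\le C\varepsilon^\gamma\qquad\text{for all }\varepsilon>0.\tag{17}$$

*Define $\beta$ by (1). Then Newton's method converges locally to $x_*$ in $V$, and for small $e:=\|x-x_*\|_V>0$*

$$\|x_+-x_*\|_V\le C\begin{cases}e^\beta&\text{if }\beta<2,\\ e^2|\ln e|^{1/s}&\text{if }\beta=2,\\ e^2&\text{if }\beta>2.\end{cases}\tag{18}$$

*Proof.* Let $h:=x-x_*$, $e\le1/2$, and $\kappa:=e^{1/(1+\gamma/p)}$. With $\chi(a):=\min\{1,\max\{0,2a-1\}\}$ we set

$$\theta:=\chi(\sigma/\nu)\,\chi(\nu/\sqrt\kappa),\qquad B:=\theta A^+,$$

where $\theta:=0$ if $\nu=0$, and $B:=0$ if $\theta=0$. The set $\{\theta>0\}$ lies in $U:=\{\nu^2>\kappa/4\}$, and on it $\sigma>\nu/2$. In particular $\theta$ and $B$ are locally Lipschitz.

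The first factor of $\theta$ varies only where $\nu/2\le\sigma\le\nu$, and the second only where $\sqrt\kappa/2\le\nu\le\sqrt\kappa$. Hence $|\nabla\theta|\le C/\nu$ in $U$. By (12),

$$|B|\le2\nu^{-1}\mathbf 1_U,\qquad|DB|\le C\nu^{-2}\mathbf 1_U,$$

with $C$ independent of $\kappa$. Thus (6) holds, and with $J:=\|\nu^{-2}\|_{L_s(U)}$ we have $\|B\|_{L_{2s}}+\|DB\|_{L_s}\le C(1+J)$.

If $\nu^2\ge\kappa$ and $\theta<1$, then $\sigma<\nu$. Therefore

$$(1-\theta)|R(h)|\le\begin{cases}K|h|^2&\text{where }\nu=0,\\2L|h|&\text{where }0<\nu^2<\kappa,\\K\nu^{-2}|h|^2&\text{where }\nu^2\ge\kappa.\end{cases}$$

Inserting this into (11), and using (17) and the Hölder inequality, we obtain

$$\|R(h)\|_*\le C\big(\kappa^{\gamma(1/q-1/p)}e+(1+J)e^2\big)=C\big(e^\beta+(1+J)e^2\big).$$

It remains to bound $J$, which we do by the distribution function, as in [13, Lemma 3.5]:

$$J^s=s\int_0^{4/\kappa}a^{s-1}|\{t\in U:\nu^{-2}>a\}|\,da\le|\Omega|+C\int_1^{4/\kappa}a^{s-1-\gamma}\,da .$$

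The cases $\beta<2$, $\beta=2$, $\beta>2$ correspond to $\gamma<s$, $\gamma=s$, $\gamma>s$. In these cases $J$ is bounded by a multiple of $\kappa^{\gamma/s-1}=e^{\beta-2}$, of $|\ln e|^{1/s}$, and of $1$, respectively. Now (14) and (16) give (18), and local convergence follows. □

**Corollary 3.5.** *Let $x_*\in W^{2,\infty}$ solve (13), and let (16) hold. Then (18) is valid in each of the following cases.*

*(a) $f$ is an arbitrary Lipschitz function, and for all $\varepsilon>0$*

$$|\{\sigma^2<\varepsilon\}|\le C\varepsilon^\gamma.\tag{19}$$

*(b) $f=\max(\cdot,0)$, $f'=\mathbf 1_{(0,\infty)}$, and for all $\varepsilon>0$*

$$|\{0<|x_*|<\varepsilon,\ |\nabla x_*|^2<\varepsilon\}|\le C\varepsilon^\gamma.\tag{20}$$

*Proof.* In case (a) the critical set is a null set, so $\nu=\sigma$ is a gauge.

In case (b) define $\nu$ by $2\nu^2=|x_*|+|\nabla x_*|^2$. Then $|\nabla(\nu^2)|\le C|\nabla x_*|\le C\nu$, so $\nu\in W^{1,\infty}$. We have $|r(\xi,t)|\le|\xi|$, and $r(\xi,t)=0$ if $x_*(t)=0$ or $|\xi|<|x_*(t)|$. Since $\nu>\sigma$ implies $\nu^2<|x_*|$, the function $\nu$ is a gauge. By (F1), $x_*\ne0$ a.e. in $\{\nu>0\}$, so (20) implies (17). □

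Condition (20) is weaker than (2). However, if (2) itself holds with $\beta\ge2$, the result of [13] for the max-function can be better than (18), since it has no logarithm and is not capped at two.

*Remark 3.6.* Consider $-\Delta x+f(x)=\ell$ with homogeneous Dirichlet conditions on a smooth domain, where $f$ is scalar, $0\le f'\le L$, and $\ell$ is Hölder continuous. Then $x_*\in C^2(\overline\Omega)$. Let $p=\infty$, $q\ge1$ and $q>d/2$. By elliptic regularity, the operators $-\Delta+f'(x):W_0^{1,2q}\to W^{-1,2q}$ have uniformly bounded inverses. The embeddings $W_0^{1,2q}\hookrightarrow L_\infty$ and $W_0^{1,(2q)'}\hookrightarrow L_{q'}$ then give (16).

If $d\ge2$ and all critical points of $x_*$ in $\overline\Omega$ are nondegenerate, (19) holds with $\gamma=d/2$. Taking $q$ close to $d/2$, we obtain any order below two, for every such $f$.

For the max-function, suppose instead that $\nabla x_*\ne0$ at all zeros of $x_*$ in $\overline\Omega$. Then (20) holds for every $\gamma$, and convergence is quadratic in all dimensions. By comparison, (2) holds only with $\gamma\le1$, and smoothing from $L_q$ to $L_p$ requires $1/q-1/p\le2/d$. So (1) and (2) give at most $1+2/d$.

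### 3.2 Sharpness

We show that for $p=\infty$ and $q=1$ each line of (18) is attained by the iteration, and that the hypothesis on $\Omega_0$ in Theorem 3.1(i) cannot be omitted.

Let $\Omega$ be the unit ball and $m=n=1$. Fix $0\le\mu\in C_c^\infty(\Omega)$ with $\mu(0)>0$ and $\int\mu\,dt=1$. Take $X=Z=V$ and $\mathcal D=I$, and let $Ev$ be the constant function $\int v\mu\,dt$. Any $x_*\in V$ solves (13) for a suitable $\ell$. If $f'\ge0$, then $G'(x)$ is bijective and

$$T(x)v=\frac{\int v\mu\,dt}{1+\int f'(x)\mu\,dt},$$

so (15) and (16) hold.

Let $f=\max(\cdot,0)$, and let the error be a constant $e>0$. By (14), the next error is a constant $e_+$ with

$$\frac12I(e)\le e_+\le I(e),\qquad I(e):=\int_{\{-e<x_*<0\}}|x_*|\,\mu\,dt .$$

As $e\to0$ we find the following.

- For $x_*=-|t|^{d/\gamma}$ with $0<\gamma<1$ and $d\ge2\gamma$, condition (20) holds and $e_+\asymp e^{1+\gamma}$. If $d=1$ and $\gamma=1/2$, then (19) holds as well.
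- For $d=2$ and $x_*=t_1t_2$, condition (19) holds with $\gamma=1$ and $e_+\asymp e^2|\ln e|$.
- For $x_*=t_1$ we have $\sigma=1$ and $e_+\asymp e^2$.

For the second claim we use an example in the spirit of [10]. Let $x_*=0$, $c:=2\pi/\ln4$, and

$$f(a):=a\big(2+c^{-1}\sin(c\ln|a|)\big),\qquad f(0):=0,\quad f'(0):=2.$$

This function is Lipschitz and $f'>0$. For $e=4^{-k}$ we have $r(e,t)=e$ and $f'(e)=3$, hence $e_+=e/4$. Convergence is thus only linear from starting points arbitrarily close to $x_*$.

### 3.3 Application to an Optimal Control Problem

Let $d\le3$, and let $\Omega$ have a $C^\infty$-boundary. Let $S$ be the solution operator of $-\Delta y=u$, $y|_{\partial\Omega}=0$. We use standard elliptic regularity theory (cf. [7]). For $y_d\in L_2(\Omega)$ and a proper, convex, lower semicontinuous function $j:\mathbb R\to\mathbb R\cup\{\infty\}$ consider

$$\min\ \frac12\|y-y_d\|_{L_2}^2+\int_\Omega\frac12u^2+j(u)\,dt\qquad\text{s.t. }y=Su .$$

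The example of [13, Section 3.2] is the case where $j$ is the indicator function of $[0,\infty)$. The unique solution is characterized by $u=f(\lambda)$ and $\lambda=S(y_d-y)$, where $f=(I+\partial j)^{-1}$. Thus the adjoint state $\lambda_*$ is the unique solution of

$$G(\lambda):=\lambda+S^2f(\lambda)-Sy_d=0.\tag{21}$$

This is (13) with $X=Z=H_0^1\cap L_\infty$ and $E=S^2$. Newton's method for (21) produces the same iterates $\lambda$ as Newton's method for the optimality system in $(y,\lambda)$.

**Choosing a Linearization.** The function $f$ is nondecreasing with Lipschitz constant one. Every such function arises from some $j$ (cf. [12]), including the nowhere semi-smooth function of Remark 3.2. We take any Borel function $f':\mathbb R\to[0,1]$ that equals the derivative of $f$ almost everywhere.

**Smoothing Property.** Let $p=\infty$ and $q=1$. Since $d\le3$, the operator $S$ is bounded from $L_2$ to $X$, and it extends by duality to $L_1$. For $\zeta\in L_2$, the function $S\zeta$ is the limit, in $H^1$ and almost everywhere, of test functions bounded by $2\|S\zeta\|_{L_\infty}$. Hence

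$$\int_\Omega (Sv)\,\zeta\,dt=\int_\Omega v\,S\zeta\,dt\le C\|v\|_*\|\zeta\|_{L_2},$$

that is, $\|Sv\|_{L_2}\le C\|v\|_*$.

Let $c:=f'(\lambda)\ge0$. On $L_2$ we have $I+ScS\ge I$. Direct multiplication shows that $G'(\lambda)=I+S^2c$ has the inverse $I-S(I+ScS)^{-1}Sc$ on $X$, and that

$$T(\lambda)=S(I+ScS)^{-1}S .$$

Thus (15) and (16) hold uniformly for all $\lambda\in X$.

**Rates of Convergence.** We now obtain results whose hypotheses do not mention $\lambda_*$. We need a sublevel set estimate of van der Corput type (cf. [3]).

**Lemma 3.7.** *Let $w$ be Lipschitz on $\overline\Omega$. Let $a:\overline\Omega\to\mathbb R^d$ and $b:\overline\Omega\to[0,\infty)$ be of class $C^{0,1/2}$, with $|\nabla w-a|\le b$ a.e. Then for small $\delta>0$*

$$|\{|w|\le\delta,\ b\le\delta,\ |a|>\delta^{1/4}\}|\le C\delta^{1/4}.$$

*Proof.* Put $\eta:=\delta^{1/4}$ and divide $\mathbb R^d$ into cubes of side $c\eta^2$. Choose $c$, independently of $\delta$, so small that $a$ and $b$ oscillate by at most $\eta/(8\sqrt d)$ on each cube contained in $\Omega$. The cubes that meet $\partial\Omega$ have total measure $O(\eta^2)$.

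Suppose that a cube in $\Omega$ contains a point $t_0$ of the set in question. Choose $i$ with $|a_i(t_0)|\ge\eta/\sqrt d$. For small $\delta$, almost everywhere in this cube

$$|\partial_iw-a_i(t_0)|\le\delta+\frac{\eta}{4\sqrt d}\le\frac\eta{2\sqrt d}.$$

So on almost every segment in direction $i$, the function $w$ is monotone and $\{|w|\le\delta\}$ has length at most $4\sqrt d\,\delta/\eta$. This set therefore fills a fraction $O(\delta/\eta^3)=O(\eta)$ of the cube. Summation over the cubes gives the claim. □

**Theorem 3.8.** *Let $\Omega$, $j$ and $f'$ be as above. Newton's method for (21) has the following local convergence properties in $H_0^1\cap L_\infty$.*

*(i) If $y_d\in L_2\cap W^{3,1}_{\mathrm{loc}}$ and $\nabla\Delta y_d\ne0$ a.e., it converges superlinearly.*

*(ii) If $y_d\in C^\infty(\overline\Omega)$ and $\nabla\Delta y_d$ has no zero of infinite order in $\overline\Omega$, it converges with some order $\beta>1$. This covers every $y_d$ that is real analytic near $\overline\Omega$ with $\Delta y_d$ non-constant in $\Omega$.*

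*(iii) There is an open dense subset of $W^{1,4}(\Omega)$, depending on $j$, such that for each $y_d$ in it consecutive errors satisfy $e_+\le Ce^{3/2}$ if $d=1$, and $e_+\le Ce^2|\ln e|$ if $d=2,3$.*

*Proof.* Let $y_*:=Sf(\lambda_*)$, so that $-\Delta\lambda_*=y_d-y_*$.

(i) Since $f(\lambda_*)\in H^1$, we have $y_*\in H^3$. By repeated use of (F1), almost everywhere in $\Omega_0=\{\nabla\lambda_*=0\}$ we have $D^2\lambda_*=0$, then $y_d-y_*=0$, and then $\nabla\Delta(y_d-y_*)=0$. Also $|\nabla\Delta y_*|=|\nabla [f(\lambda_*)]|\le|\nabla\lambda_*|$. Hence $\nabla\Delta y_d=0$ a.e. in $\Omega_0$. So $|\Omega_0|=0$, and Theorem 3.1(i) applies.

(ii) By elliptic regularity $\lambda_*$ and $f(\lambda_*)$ are Lipschitz. Therefore $y_*\in C^{2,1/2}(\overline\Omega)$ and $\lambda_*\in C^{4,1/2}(\overline\Omega)$. Call a function $w$ *small* if for some $c>0$

$$|\{|\nabla\lambda_*|\le\delta,\ |w|>\delta^c\}|=O(\delta^c)\qquad(\delta\to0).$$

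This property is preserved if $c$ is decreased, so linear combinations of small functions are small. Lemma 3.7, with $\delta^c$ in place of $\delta$, shows that $a$ is small whenever $w$ and $b$ are.

Clearly $\nabla\lambda_*$ is small. Three applications of the lemma with $b=0$ show that $D^2\lambda_*$, $D^3\lambda_*$ and $D^4\lambda_*$ are small. Hence the Lipschitz function

$$w:=\Delta^2\lambda_*=-\Delta y_d-f(\lambda_*)$$

is small. It satisfies $|\nabla w+\nabla\Delta y_d|\le|\nabla\lambda_*|$. The lemma with $b=|\nabla\lambda_*|$ shows that $\nabla\Delta y_d$ is small. Further applications with $b=0$ show that all its derivatives are small.

By assumption and compactness, $\sum_{k\le k_0}|D^k\nabla\Delta y_d|$ has a positive lower bound for some $k_0$. Since this function is small, $|\{|\nabla\lambda_*|\le\delta\}|=O(\delta^c)$ for some $c>0$. Thus (19) holds with some $\gamma\in(0,1)$, and Corollary 3.5 gives the order $1+\gamma$.

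(iii) Let $W:=W^{3,4}\cap H_0^1\hookrightarrow C^2(\overline\Omega)$. By (21) and elliptic regularity, $\lambda_*\mapsto y_d=-\Delta\lambda_*+Sf(\lambda_*)$ is a continuous bijection from $W$ onto $W^{1,4}$. To see that its inverse is continuous, denote the differences for two sets of data by bars. Monotonicity of $f$ gives

$$0\le(\bar u,\bar\lambda)_{L_2}=(\bar y,\bar y_d-\bar y)_{L_2},$$

so $\|\bar y\|_{L_2}\le\|\bar y_d\|_{L_2}$. Then $\|\bar u\|_{L_\infty}\le\|\bar\lambda\|_{L_\infty}\le C\|\bar y_d\|_{L_2}$, and finally $\|\bar\lambda\|_{W}\le C\|\bar y_d\|_{W^{1,4}}$.

Put $d_0:=\min\{d,2\}$. Call $t\in\overline\Omega$ *bad* for $\lambda\in W$ if $\nabla\lambda(t)=0$ and $\operatorname{rank}D^2\lambda(t)<d_0$. Suppose that $\lambda_*$ has no bad point, and extend it to a function in $C^2(\mathbb R^d)$. Near each critical point in $\overline\Omega$, some $d_0$ components of $\nabla\lambda_*$ are part of a $C^1$ coordinate system. By compactness, (19) holds with $\gamma=d_0/2$, and Corollary 3.5 gives the asserted rates.

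It remains to show that the functions without bad points are open and dense in $W$. Openness follows from the compactness of $\overline\Omega$, because being bad is a closed condition on $(t,\lambda)$.

For density we may start from $\lambda\in W\cap C^\infty(\overline\Omega)$. Let $\rho:=S1$, and let $\mathbf n$ be the outer normal. By Hopf's lemma $\partial_{\mathbf n}\rho\ne0$ on $\partial\Omega$. By Sard's theorem, $\partial_{\mathbf n}\lambda/\partial_{\mathbf n}\rho$ has arbitrarily small regular values $\alpha$. Put $\lambda_1:=\lambda-\alpha\rho$.

If $d=1$, then $\lambda_1$ has no critical point on $\partial\Omega$. If $d\ge2$, then at each such point there is a tangent vector $\mathbf t$ with

$$D^2\lambda_1(\mathbf t,\mathbf n)=\partial_{\mathbf t}(\partial_{\mathbf n}\lambda_1)\ne0 .$$

Moreover $D^2\lambda_1(\mathbf t,\mathbf t)=0$ there, because $\lambda_1$ vanishes on $\partial\Omega$. So the Hessian has rank at least two. In either case, the bad points of $\lambda_1$ form a compact subset of $\Omega$.

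Choose $\zeta\in C_c^\infty(\Omega)$ equal to one on an open neighbourhood $O$ of this subset. Let $z\in\mathbb R^d$ be a regular value of $\nabla\lambda_1$, and put $\lambda_2(t):=\lambda_1(t)-\zeta(t)\,z\cdot t$. All critical points of $\lambda_2$ in $O$ are nondegenerate. If $z$ is small, then $\lambda_2$ has no bad point in the compact set $\overline\Omega\setminus O$ either. Since $\alpha$ and $z$ can be chosen arbitrarily small, density follows. □
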